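# A Short Convergence Proof for Distributed Stochastic Subgradient Methods with Random Projection and Asynchronous Broadcast

Claude

*Autonomous unpublished manuscript*

We study a network of agents that minimize a sum of convex functions by means of random broadcasts, noisy subgradient steps, and projections onto randomly sampled constraints. Zhu et al. showed that, with stepsizes given by local update counts, all agents converge with probability 1 to a common minimizer. We derive this theorem from a single inequality for the sum of squared distances to a minimizer. The proof uses no spectral estimate and no separate recursion for consensus or feasibility, and it allows subgradients of linear growth. Two hypotheses are taken in the form in which the original proof uses them, since their literal wording admits counterexamples. We also show that the accompanying error bounds for constant stepsizes fail as printed, and we obtain valid ones from the same inequality.

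## 1. Introduction

In distributed estimation, learning, and resource allocation, each agent of a network holds one term of the objective and some of the constraints. When the constraints are numerous or are revealed gradually, an agent can project onto one sampled constraint at a time. Random projection methods were analyzed for a single processor by Nedić [2] and by Wang and Bertsekas [3], and for synchronous networks by Lee and Nedić [4].

Asynchronous versions depend on the communication protocol. Nedić [6] combined the broadcast protocol of [5] with exact projections, and Lee and Nedić [7] combined pairwise gossip with random projections. Zhu et al. [1] treated broadcast together with random projections and noisy subgradients. Their main result [1, Theorem 5] is convergence with probability 1.

The proofs in [1] and [7], which are the closest ones known to us, follow the same plan. They establish an iterate relation, then a lemma on the distance to the feasible set, then a lemma on disagreement, and finally combine the three. In [1] this takes three supermartingale arguments, together with an eigenvalue bound and a stepsize estimate imported from [6].

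These stages can be merged. Averaging decreases the expected sum of squared distances to a feasible point by a multiple of the squared disagreement. Projection decreases it by a multiple of the squared infeasibility. If both decreases are kept, they pay for the error of evaluating all the cost functions at one common feasible point. This paper makes three contributions.

- (i) We prove the convergence theorem with one lemma and one supermartingale argument. The only limit theorems needed are the strong law of large numbers and the Robbins–Siegmund theorem.
- (ii) We allow subgradients of linear growth, and we show by examples why two hypotheses of [1] cannot be read literally.
- (iii) We give a counterexample to the constant-stepsize bounds of [1, Theorem 6] and prove replacements.

The ingredients have precedents. The projection inequality and its use to absorb infeasibility come from [2, 4]. Agreement is treated as a randomly enforced constraint in [8, 9]. The expected decrease under random averaging appears in Frasca and Hendrickx [10, Lemma 3]. Wu, Yin, and Dai [11, Proposition 4] use such a decrease to absorb disagreement in a synchronous, unconstrained, strongly convex problem with linear growth. The comparison of local stepsizes with a common one follows [6], and our last step is the standard stochastic quasi-Fejér argument [13]. What we add is the joint estimate of disagreement and infeasibility, link by link, which removes both intermediate lemmas.

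Section 2 describes the algorithm and the assumptions, and Section 3 states the results. Section 4 proves convergence, Section 5 treats constant stepsizes, and Section 6 concludes.

*Notation.* Vectors in $\mathbb R^d$ are in boldface, and $\|\cdot\|$ is the Euclidean norm. For a nonempty closed convex set $\mathcal C$, we write $P_{\mathcal C}$ for the projection onto $\mathcal C$ and $\rho(\cdot,\mathcal C)$ for the distance to it. The symbol $\nabla\phi_i$ denotes a measurable choice of subgradient.

## 2. The Algorithm and Its Assumptions

There are $n\ge2$ agents, and their problem is

$$
\text{minimize }\ \phi(\mathbf x)=\sum_{i=1}^n\phi_i(\mathbf x)\quad\text{over }\ \mathcal X=\bigcap_{i=1}^n\bigcap_{k\in\Theta_i}\mathcal X_i^k. \tag{1}
$$

### 2.1. The Algorithm

Fix initial estimates $\mathbf x_i(0)\in\mathbb R^d$; if they are random, condition on them. At time $t\ge1$, an agent $I_t$ broadcasts and a set $J_t$ of other agents receives the message. Each $i\in J_t$ draws an index $\omega_i(t)\in\Theta_i$ and computes

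$$
\begin{aligned}
\mathbf z_i(t)&=\beta\,\mathbf x_{I_t}(t-1)+(1-\beta)\,\mathbf x_i(t-1),\\
\mathbf x_i(t)&=P_{\mathcal X_i^{\omega_i(t)}}\big[\mathbf z_i(t)-\alpha_i(t)\big(\nabla\phi_i(\mathbf z_i(t))+\boldsymbol\epsilon_i(t)\big)\big].
\end{aligned}\tag{2}
$$

Here $\beta\in(0,1)$ is fixed, $\alpha_i(t)>0$ is the stepsize, and $\boldsymbol\epsilon_i(t)$ is noise. Agents outside $J_t$ keep their estimates. Let $\mathcal F_t$ be the history through time $t$.

### 2.2. Assumptions

**Assumption 1.** The pairs $(I_t,J_t)$ are identically distributed, and each is independent of $\mathcal F_{t-1}$. Put $w_{ij}=\mathbb P(i\in J_t,\ I_t=j)$, and call $(i,j)$ a *link* if $w_{ij}>0$. The links form a connected graph on the agents, and for every $i$,

$$
\gamma_i:=\sum_j w_{ij}=\sum_j w_{ji}. \tag{3}
$$

Thus $\gamma_i>0$ is the probability that agent $i$ updates. In the model of [1], $w_{ij}=p_{ji}/n$, where $p_{ji}$ is a reception probability. Condition (3) says exactly that the expected mixing matrix is doubly stochastic, as it is in [1, Section 2.1].

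**Assumption 2.** The sets $\mathcal X_i^k$ are closed and convex, and the functions $\phi_i:\mathbb R^d\to\mathbb R$ are convex. There are constants $L,L'\ge0$ such that

$$
\|\nabla\phi_i(\mathbf x)\|\le L+L'\|\mathbf x\|
$$

for all $\mathbf x\in\mathcal X$ and, with probability 1, for $\mathbf x=\mathbf z_i(t)$ whenever $i\in J_t$.

**Assumption 3.** The index $\omega_i(t)$ is independent of $(\mathcal F_{t-1},I_t,J_t)$. There is $c>0$ such that, for all $i$, $t$, and $\mathbf x\in\mathbb R^d$,

$$
\rho^2(\mathbf x,\mathcal X)\le c\,\mathbb E\big[\rho^2(\mathbf x,\mathcal X_i^{\omega_i(t)})\big].
$$

**Assumption 4.** There is a constant $\nu$ such that, for all $i$ and $t$,

$$
\mathbb E[\boldsymbol\epsilon_i(t)\mid\mathcal F_{t-1},I_t,J_t]=\mathbf 0,\qquad
\mathbb E[\|\boldsymbol\epsilon_i(t)\|^2\mid\mathcal F_{t-1},I_t,J_t]\le\nu^2.
$$

With $L'=0$, these are the hypotheses used in the proof in [1]. Their wording there differs in two places:

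- The subgradient bound is stated only on $\mathcal X$, but it is applied at $\mathbf z_i(t)$ in [1, (13)].
- The noise bound is stated for the first moment, but it is applied to the second moment in [1, (30)].

Examples 8 and 9 show that the theorem is false under either literal wording. Allowing $L'>0$ is an extension, which covers all convex costs with Lipschitz gradients.

## 3. Main Results

Write $\phi^*$ for the optimal value of (1) and $\mathcal X^*$ for its set of minimizers. Let $\Phi_i(t)$ count the times $s\in\{1,\dots,t\}$ at which $i\in J_s$.

**Theorem 5.** *Suppose that Assumptions 1–4 hold, that $\mathcal X^*\neq\emptyset$, and that $\alpha_i(t)=1/\Phi_i(t)$ for $i\in J_t$. With probability 1, there is a point $\mathbf x^*\in\mathcal X^*$ such that $\mathbf x_i(t)\to\mathbf x^*$ for every $i$.*

The second result, and both proofs, use the constants

$$
\kappa=\frac{w_{\min}\min\{\beta(1-\beta),\,1/(2c)\}}{2(n+1)^2},\qquad K=2+\frac n\kappa, \tag{4}
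$$

where $w_{\min}$ is the smallest positive $w_{ij}$.

**Theorem 6.** *Suppose that Assumptions 1–4 hold and that $\alpha_i(t)=\alpha_i>0$. Let $\mathcal X$ be nonempty and compact with diameter $L_{\mathcal X}$, and let $\phi$ be $\delta$-strongly convex, with minimizer $\mathbf x^*$ over $\mathcal X$. Suppose that $\|\nabla\phi_i\|\le L$, for every $i$, on a convex set containing $\mathcal X$ and all the estimates. Put*

$$
h=\min_i\gamma_i\alpha_i,\qquad \Delta=\max_i\gamma_i\alpha_i-h,\qquad B=2n\Delta LL_{\mathcal X}+K(L^2+\nu^2)\sum_i\alpha_i^2.
$$

*Then, with $\tilde{\mathbf x}_i(T)=T^{-1}\sum_{t=1}^T\mathbf x_i(t)$,*

$$
\begin{aligned}
&\text{(a)}\quad\limsup_{t\to\infty}\frac1n\sum_i\mathbb E\|\mathbf x_i(t)-\mathbf x^*\|^2\le B\Big(\frac1\kappa+\frac1{h\delta}\Big),\\
&\text{(b)}\quad\limsup_{T\to\infty}\mathbb E\big[\phi(\tilde{\mathbf x}_i(T))-\phi^*\big]\le\frac B{2h}+\frac{hn^2L^2}{2\kappa}\quad\text{for every } i.
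\end{aligned}
$$

When $\Delta=0$, both bounds are $O(h)$ as $h\to0$. They replace the bounds of [1, Theorem 6], which Example 10 refutes.

## 4. Convergence Analysis

For $\mathbf u\in\mathcal X$, define

$$
V_t(\mathbf u)=\sum_i\|\mathbf x_i(t)-\mathbf u\|^2,\qquad \mathbf y_t=P_{\mathcal X}[\mathbf x_1(t)],\qquad r_t=\max_i\|\mathbf x_i(t)-\mathbf y_t\|.
$$

The single number $r_t$ measures both disagreement and infeasibility.

The points $\mathbf u$, $\mathbf y_t$, and $\mathbf z_i(t+1)$ for $i\in J_{t+1}$ all lie within $\sqrt{V_t(\mathbf u)}$ of $\mathbf u$. By Assumption 2, $\|\nabla\phi_i\|$ is bounded at these points by

$$
M_t=L+L'\big(\|\mathbf u\|+\sqrt{V_t(\mathbf u)}\big).
$$

Under both stepsize rules, an agent $i\in J_{t+1}$ uses a bounded $\mathcal F_t$-measurable stepsize $a_i(t)$. It equals $1/(1+\Phi_i(t))$ in Theorem 5 and $\alpha_i$ in Theorem 6. By induction, all estimates are square integrable.

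**Lemma 7.** *Under Assumptions 1–4, for every $\mathbf u\in\mathcal X$ and $t\ge0$,*

$$
\begin{aligned}
\mathbb E[V_{t+1}(\mathbf u)\mid\mathcal F_t]\le{}&V_t(\mathbf u)-\kappa r_t^2-2\sum_i\gamma_ia_i(t)\big(\phi_i(\mathbf y_t)-\phi_i(\mathbf u)\big)\\
&+K(M_t^2+\nu^2)\sum_ia_i(t)^2.
\end{aligned}\tag{5}
$$

*Proof.* We omit the time $t$ from the notation. For each link $(i,j)$, put

$$
\mathbf z_{ij}=\beta\mathbf x_j+(1-\beta)\mathbf x_i,\qquad S_{ij}=\beta(1-\beta)\|\mathbf x_i-\mathbf x_j\|^2+\frac1{2c}\rho^2(\mathbf z_{ij},\mathcal X).
$$

Let $s$ be the largest of the numbers $\|\mathbf x_i-\mathbf x_j\|$ and $\rho(\mathbf z_{ij},\mathcal X)$ over all links. Using any link $(1,j)$, we get $\|\mathbf x_1-\mathbf y\|\le\|\mathbf x_1-\mathbf z_{1j}\|+\rho(\mathbf z_{1j},\mathcal X)\le2s$. Connectivity gives $\|\mathbf x_i-\mathbf x_1\|\le(n-1)s$. Hence $r\le(n+1)s$, and by (4),

$$
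\sum_{i,j}w_{ij}S_{ij}\ge2\kappa r^2. \tag{6}
$$

Next, let $\mathcal C$ be a closed convex set containing $\mathbf u$, and let $\mathbf x^+=P_{\mathcal C}[\mathbf z-\mathbf g]$. Then

$$
\begin{aligned}
\|\mathbf x^+-\mathbf u\|^2&\le\|\mathbf z-\mathbf g-\mathbf u\|^2-\|\mathbf z-\mathbf g-\mathbf x^+\|^2\\
&=\|\mathbf z-\mathbf u\|^2-2\langle\mathbf g,\mathbf z-\mathbf u\rangle+2\langle\mathbf g,\mathbf z-\mathbf x^+\rangle-\|\mathbf z-\mathbf x^+\|^2\\
&\le\|\mathbf z-\mathbf u\|^2-2\langle\mathbf g,\mathbf z-\mathbf u\rangle+2\|\mathbf g\|^2-\tfrac12\rho^2(\mathbf z,\mathcal C).
\end{aligned}\tag{7}
$$

The first line is the usual projection inequality. The last uses $2\langle\mathbf g,\mathbf v\rangle\le2\|\mathbf g\|^2+\frac12\|\mathbf v\|^2$ and $\mathbf x^+\in\mathcal C$.

On the event $\{i\in J_{t+1},\ I_{t+1}=j\}$, apply (7) to the update of agent $i$, with $\mathbf z=\mathbf z_{ij}$ and $\mathbf g=a_i(\nabla\phi_i(\mathbf z_{ij})+\boldsymbol\epsilon_i(t+1))$. Expanding the square gives

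$$
\|\mathbf z_{ij}-\mathbf u\|^2=\beta\|\mathbf x_j-\mathbf u\|^2+(1-\beta)\|\mathbf x_i-\mathbf u\|^2-\beta(1-\beta)\|\mathbf x_i-\mathbf x_j\|^2.
$$

Since $\|\mathbf z_{ij}-\mathbf y\|\le r$, the subgradient inequalities at $\mathbf z_{ij}$ and at $\mathbf y$ give

$$
\langle\nabla\phi_i(\mathbf z_{ij}),\mathbf z_{ij}-\mathbf u\rangle\ge\phi_i(\mathbf z_{ij})-\phi_i(\mathbf u)\ge\phi_i(\mathbf y)-\phi_i(\mathbf u)-Mr.
$$

Condition on $(\mathcal F_t,I_{t+1},J_{t+1})$ and use Assumptions 3 and 4. On the event above, the expected change in $\|\mathbf x_i-\mathbf u\|^2$ is at most

$$
\begin{aligned}
&\beta\big(\|\mathbf x_j-\mathbf u\|^2-\|\mathbf x_i-\mathbf u\|^2\big)-S_{ij}\\
&\qquad-2a_i\big(\phi_i(\mathbf y)-\phi_i(\mathbf u)\big)+2a_iMr+2a_i^2(M^2+\nu^2).
\end{aligned}\tag{8}
$$

This bound is $\mathcal F_t$-measurable, the event has probability $w_{ij}$ given $\mathcal F_t$, and agents outside $J_{t+1}$ do not move. So we multiply (8) by $w_{ij}$ and sum over all links. The first term sums to zero by (3). The second contributes at most $-2\kappa r^2$ by (6). Finally,

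$$
2Mr\sum_i\gamma_ia_i\le\kappa r^2+\frac n\kappa M^2\sum_ia_i^2,
$$

and (5) follows. ∎

We use the theorem of Robbins and Siegmund [12] in the following form. Let $V_t,U_t,b_t,b_t'$ be nonnegative adapted random variables with

$$
\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1+b_t)V_t+b_t'-U_t.
$$

If $\sum_t(b_t+b_t')<\infty$ almost surely, then almost surely $V_t$ has a finite limit and $\sum_tU_t<\infty$.

*Proof of Theorem 5.* We first compare $\gamma_ia_i(t)$ with $1/(t+1)$. Write

$$
e_i(t):=\Big|\gamma_ia_i(t)-\frac1{t+1}\Big|=(t+1)a_i(t)\cdot\frac{|1+\Phi_i(t)-\gamma_i(t+1)|}{(t+1)^2}.
$$

By the strong law, $(t+1)a_i(t)\to1/\gamma_i$ almost surely. Since $\Phi_i(t)$ is binomial, the numerator of the last fraction has second moment $t\gamma_i(1-\gamma_i)+(1-\gamma_i)^2\le t+1$. That fraction therefore has mean at most $(t+1)^{-3/2}$, so it is almost surely summable. Hence $b_t=\sum_i\big(e_i(t)+a_i(t)^2\big)$ is almost surely summable.

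Fix $\mathbf u\in\mathcal X^*$ and write $V_t=V_t(\mathbf u)$. We have $|\phi_i(\mathbf y_t)-\phi_i(\mathbf u)|\le M_t\sqrt{V_t}$. Both $M_t\sqrt{V_t}$ and $M_t^2+\nu^2$ are at most a constant times $1+V_t$. Replacing $\gamma_ia_i(t)$ by $1/(t+1)$ in (5) therefore gives, for a constant $C$ depending on $\mathbf u$,

$$
\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t+Cb_t(1+V_t)-\kappa r_t^2-\frac{2(\phi(\mathbf y_t)-\phi^*)}{t+1}.
$$

Here $\phi(\mathbf y_t)\ge\phi^*$ because $\mathbf y_t\in\mathcal X$. By the Robbins–Siegmund theorem, almost surely $V_t$ converges and both subtracted terms are summable. In particular,

$$
r_t\to0,\qquad\liminf_{t\to\infty}\phi(\mathbf y_t)=\phi^*. \tag{9}
$$

Since $\|\mathbf y_t-\mathbf u\|$ differs from $\sqrt{V_t/n}$ by at most $r_t$, it converges too.

With probability 1, these conclusions hold simultaneously for all $\mathbf u$ in a countable dense subset $\mathcal D$ of $\mathcal X^*$. Fix such an outcome. The sequence $\mathbf y_t$ is bounded and $\phi$ is continuous, so by (9) a subsequence converges to some $\mathbf x^*\in\mathcal X^*$. For each $\mathbf u\in\mathcal D$, the limit of $\|\mathbf y_t-\mathbf u\|$ must then be $\|\mathbf x^*-\mathbf u\|$, and so

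$$
\limsup_{t\to\infty}\|\mathbf y_t-\mathbf x^*\|\le2\|\mathbf x^*-\mathbf u\|.
$$

By density, $\mathbf y_t\to\mathbf x^*$. Since $r_t\to0$, every $\mathbf x_i(t)$ converges to $\mathbf x^*$. ∎

The next two examples justify our reading of the hypotheses of [1]; the proof does not depend on them. In both, $n=2$ and $\beta=1/2$, the broadcaster is chosen uniformly, and the other agent always receives. Note that $\alpha_i(t)\ge1/t$.

**Example 8 (a first-moment noise bound is insufficient).** Let $d=1$ and $\phi_i=0$, let every constraint set be $[-1,1]$, and start at $0$. Independently of everything else, let the noise at time $t$ equal $2t$ or $-2t$ with probability $1/(2t)$ each, and $0$ otherwise. It has mean zero and first absolute moment $2$.

By the second Borel–Cantelli lemma, both signs occur infinitely often. Each occurrence sends the receiver to $-1$ or $1$, respectively. Almost surely the estimates have no common limit.

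**Example 9 (a subgradient bound on $\mathcal X$ alone is insufficient).** We adapt the familiar divergence of gradient steps on a quartic; see [14] and [11, Proposition 7]. Let $d=2$ and $\phi_i(\xi,\eta)=(\xi+\eta)^4$, with no noise. Each agent projects onto one of the two coordinate axes, chosen uniformly. Then $\mathcal X=\{\mathbf 0\}$, the gradients vanish on $\mathcal X$, and Assumption 3 holds with $c=2$. Start at $(7,0)$ and $(0,0)$.

Suppose that at time $t$ both estimates lie on the axes, one with norm $m\ge7\cdot2^t$ and the other with norm at most $m/2$. Their midpoint has norm at most $m$, and its coordinate sum has absolute value at least $m/4$. The receiver's new estimate therefore has norm at least

$$
\frac{4(m/4)^3}{t+1}-m\ge2m.
$$

The supposition thus holds at time $t+1$. By induction, the estimates are unbounded.

## 5. Error Bounds for Constant Stepsizes

Both parts of Theorem 6 follow from Lemma 7 with $M_t=L$.

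*Proof of Theorem 6.* Put $V_t=V_t(\mathbf x^*)$ and $U_t=\kappa r_t^2+2h(\phi(\mathbf y_t)-\phi^*)$. Since $0\le\gamma_i\alpha_i-h\le\Delta$ and $|\phi_i(\mathbf y_t)-\phi_i(\mathbf x^*)|\le LL_{\mathcal X}$, inequality (5) gives

$$
\mathbb EV_{t+1}\le\mathbb EV_t-\mathbb EU_t+B. \tag{10}
$$

(a) Strong convexity gives $\phi(\mathbf y_t)-\phi^*\ge\frac\delta2\|\mathbf y_t-\mathbf x^*\|^2$. Put $A=1/\kappa+1/(h\delta)>1$. By the Cauchy–Schwarz inequality,

$$
V_t/n\le\big(r_t+\|\mathbf y_t-\mathbf x^*\|\big)^2\le AU_t.
$$

Hence $\mathbb EV_{t+1}\le(1-1/(nA))\,\mathbb EV_t+B$, and $\limsup_t\mathbb EV_t/n\le AB$.

(b) Summing (10) gives $\limsup_TT^{-1}\sum_{t=1}^T\mathbb EU_t\le B$. Moreover,

$$
2h\big(\phi(\mathbf x_i(t))-\phi^*\big)\le2h\big(\phi(\mathbf y_t)-\phi^*\big)+2hnLr_t\le U_t+\frac{h^2n^2L^2}{\kappa}.
$$

Take expectations, average over $t$, and use the convexity of $\phi$. ∎

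The bounds in [1, Theorem 6] grow only linearly in $\nu$, because the noise variance is missing from [1, (57)]. The following example shows that they do not hold.

**Example 10.** Use the two-agent network of Examples 8 and 9. Let $d=1$ and $\phi_i(x)=x^2/2$, let every constraint set be $[0,1]$, and start at $0$. Take $\alpha_i=\alpha<1/2$. Let the noise independently equal $1/\alpha$ or $-1/\alpha$ with probability $\alpha/2$ each, and $0$ otherwise. Both readings of Assumption 4 hold with $\nu=\alpha^{-1/2}$.

In these three cases the receiver moves to $0$, to $1$, or to $1-\alpha$ times the midpoint, respectively. By symmetry the two estimates have a common mean $\mu_t$, and

$$
\mu_{t+1}=\tfrac12\mu_t+\tfrac12\big((1-\alpha)^2\mu_t+\tfrac\alpha2\big).
$$

Thus $\mu_t\to1/(4-2\alpha)>1/4$. Since $x^*=0$ and $\phi(x)=x^2$, Jensen's inequality shows that the left sides of [1, (9) and (10)] are at least $1/16$.

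In the notation of [1], we have $L_{\max}=L_{\mathcal X}=c=\delta_i=1$, $\gamma_i=1/2$, $\lambda=1/4$, and $\Delta_{\gamma\alpha}=0$. The right side of [1, (9)] is then

$$
4\alpha+2\alpha\sqrt{2(1+\alpha^{-1/2})^2+32/\alpha}=O(\sqrt\alpha),
$$

and that of [1, (10)] is twice as large. Both inequalities fail for small $\alpha$.

## 6. Conclusion

Convergence of the broadcast random projection method follows from one inequality, in which the decreases due to averaging and to projection jointly control the distance of all agents from a common feasible point. Agreement, feasibility, and optimality then come from the same supermartingale argument. The inequality also accommodates subgradients of linear growth and gives corrected error bounds for constant stepsizes.
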